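# How uniform can a randomized *p*-value be? A sharp limit under positive dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage randomization brings the *p*-value of a one-sided binomial test closer to uniformity under the composite null hypothesis. We determine how far this can be carried if the Benjamini–Hochberg (BH) test is to remain valid for positively dependent counts. We consider all fixed rules that turn the UMP *p*-value $P$ into a valid *p*-value $Q\le P/c$, where $0<c<1$, with an independent randomizer for each hypothesis. One such rule has $\mathbb P_\theta(Q\le t)/t\to1-c+c(\theta/\theta^*)^n$ as $t\downarrow0$, where $n$ is the sample size and $\theta^*$ is the boundary of the null. It controls the false discovery rate (FDR) under positive regression dependence. Every rule whose limit inferior is larger, even at one null value of one test problem, has a worst-case FDR of order at least $\alpha\log(1/\alpha)$ at nominal level $\alpha$, already for MTP₂ counts. For the two-stage *p*-value of Ochieng, Hoang and Dickhaus, the worst case under positive dependence is $\alpha+c\alpha\log\{1/(c\alpha)\}+O(\alpha^2)$. If the true nulls have at most $n\ge2$ trials, its worst-case inflation factor tends to $1+cn$ as $\alpha\to0$, under MTP₂ and under arbitrary dependence alike.

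**Keywords:** Conservative tests; discrete test statistics; false discovery rate; randomized tests; total positivity.

## 1 INTRODUCTION

When many one-sided hypotheses are tested from count data, the usual *p*-values are conservative for two reasons. The counts are discrete, and the true parameter need not be a least favorable configuration (LFC). Ochieng, Hoang and Dickhaus (2022), henceforth OHD, treat these two causes in turn. They first break ties, which gives the *p*-value $P$ of the uniformly most powerful (UMP) test. They then report $P/c$ if $P<c$, and a fresh uniform variable otherwise. They prove that the result is valid, apply it to independent categories, and close by asking for an extension to positively dependent *p*-values.

The second stage is not monotone: a large $P$ can be replaced by a very small number, while a moderate $P$ cannot. One might hope that this matters little, or that a better rule would avoid the difficulty and keep the gain in uniformity. We show that, in the worst case, neither hope is justified.

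### 1.1 Related work

The second-stage randomization is due to Dickhaus (2013) and Hoang and Dickhaus (2022). The latter also simulated the effect of dependence on the variance of the Schweder and Spjøtvoll (1982) estimator. Ochieng (2024) extended the two-stage approach to interval hypotheses. Ellis, Pecanka and Goeman (2020) discard large *p*-values instead of replacing them, and give sufficient conditions for their Bonferroni test to be valid under dependence.

Benjamini and Yekutieli (2001) proved that the test of Benjamini and Hochberg (1995) controls the FDR under positive regression dependence on the subset of true nulls (PRDS). Su (2018) obtained the bound $\alpha+\alpha\log(1/\alpha)$ when only the null *p*-values are positively dependent. One of our upper bounds adapts his argument. His matching example lets the non-null *p*-values be adversarial functions of the null ones. That is not possible here, because we require the entire vector of counts to be MTP₂ with binomial marginals.

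Barber and Samworth (2025) found logarithmic inflation under PRDS for compound *p*-values, which need not be individually valid. Dobriban (2026) and Lei (2026) gave Gaussian counterexamples to FDR control in which PRDS fails for the original *p*-values. Like Dobriban, we locate the BH threshold from a limiting empirical distribution function, a device going back to Genovese and Wasserman (2002). The geometric levels in our construction, and the expression $L(1-\rho^{1/L})$ to which they lead, are familiar from the prophet inequality of Hill and Kertz (1983).

### 1.2 Main contributions

Our main result, Theorem 4.2, is a lower bound for a whole class of randomization rules, with no continuity or scaling assumption on the rule. Together with Theorem 3.2(a), it identifies exactly how much conservativeness such a rule can remove in the lower tail while preserving FDR control under positive dependence. We know of no earlier result of this kind.

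The rule of OHD lies beyond this limit. At their choice $c=1/2$ and at $\alpha=0.05$, its worst-case FDR under positive dependence is between $0.1415$ and $0.1423$. We also bound the worst case for small sample sizes, sharply as $\alpha\to0$, and we treat the Bonferroni plug-in test.

### 1.3 Overview of the remaining sections

Section 2 fixes notation. Section 3 defines the rules and proves upper bounds. Section 4 contains the lower bounds. Section 5 concerns the plug-in test, and Section 6 discusses the scope of the results.

## 2 GENERAL PRELIMINARIES

A *problem* is a pair $(n,\theta^*)$ with $0<\theta^*<1$. One observes $T\sim Bin(n,\theta)$ and tests $H:\theta\le\theta^*$. The numbers $q_l=\mathbb P_{\theta^*}(T\ge l)$, $0\le l\le n+1$, are the *grid points* of the problem, and the intervals $(q_{l+1},q_l]$ are its *cells*. With $U\sim\mathrm{UNI}[0,1]$ independent of $T$, the UMP *p*-value is
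$$P=q_{T+1}+U(q_T-q_{T+1}).$$
On the cell $(q_{l+1},q_l]$, its density under $\theta$ equals
$$g=(\theta/\theta^*)^l\{(1-\theta)/(1-\theta^*)\}^{n-l}.\tag{1}$$
Under $H$ this density is non-decreasing on $(0,1]$. Hence the distribution function (CDF) $G$ of $P$ is convex, and
$$G(x)/x\le G(y)/y\le1\qquad(0<x\le y\le1).\tag{2}$$

A *configuration* consists of $k$ problems $(n_i,\theta_i^*)$, parameters $\theta_i$, and a joint law of $\mathbf T=(T_1,\dots,T_k)$ with marginals $Bin(n_i,\theta_i)$. All randomizers are independent of each other and of $\mathbf T$. We write $I_0$ for the set of true nulls, $k_0=|I_0|$, and $\pi_0=k_0/k$. Suprema over configurations include the supremum over $k$.

A configuration is *PRDS* if $\mathbb E\{h(\mathbf T)\mid T_i=l\}$ is non-decreasing in $l$ for each $i\in I_0$ and each coordinatewise non-decreasing $h$. It is *MTP₂* if its mass function satisfies $f(\mathbf a\vee\mathbf b)f(\mathbf a\wedge\mathbf b)\ge f(\mathbf a)f(\mathbf b)$. For functions of two variables this property is called TP₂. We use two standard facts (Karlin and Rinott, 1980; Benjamini and Yekutieli, 2001):

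- MTP₂ implies PRDS.
- If the $T_i$ are independent given a real variable $Z$, and each $\mathbb P(T_i=l\mid Z=z)$ is TP₂ in $(l,z)$, then $\mathbf T$ is MTP₂.

Given *p*-values $Q_1,\dots,Q_k$ and $\alpha\in(0,1)$, let $R$ be the largest $r\in\{0,\dots,k\}$ for which at least $r$ of them are at most $\alpha r/k$. The BH test rejects $H_i$ if $Q_i\le\alpha R/k$. With $V$ false rejections, $\mathrm{FDR}=\mathbb E\{V/(R\vee1)\}$.

Let $R_i$ be the value of $R$ after $Q_i$ is replaced by zero, and put $\tau_i=\alpha R_i/k$. As for every step-up test, $H_i$ is rejected if and only if $Q_i\le\tau_i$, and then $R=R_i$. Thus
$$\mathrm{FDR}=\frac\alpha k\sum_{i\in I_0}\mathbb E\frac{\mathbf 1\{Q_i\le\tau_i\}}{\tau_i}.\tag{3}$$

## 3 RANDOMIZATION RULES

### 3.1 Introduction

Fix $c\in(0,1)$. A *rule* is a measurable map $\Psi:(0,1]\times[0,1]\to[0,1]$, the same for all problems. It produces $Q=\Psi(P,\tilde U)$ from a further uniform variable $\tilde U$. Put $K(t\mid p)=\mathbb P\{\Psi(p,\tilde U)\le t\}$. We impose two conditions, where $\kappa\in[c,1]$.

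**(R1)** $\kappa t\le\int_0^1K(t\mid p)\,dp\le t$ for all $t\in[0,1]$.

**(R2)** $\Psi(p,u)\le p/c$ for all $p$ and $u$. In particular, $K(t\mid p)=1$ for $p\le ct$.

The upper bound in (R1) is validity at the LFC. The lower bound follows from (R2) if $\kappa=c$, while $\kappa=1$ means exact uniformity at the LFC. Condition (R2) limits the loss of power.

We measure how fully $Q$ exhausts small significance levels under $\theta<\theta^*$ by
$$\beta_\Psi(n,\theta^*,\theta)=\liminf_{t\downarrow0}\mathbb P_\theta(Q\le t)/t.$$
The critical value of this quantity will turn out to be
$$\beta_c(n,\theta^*,\theta)=1-c+c(\theta/\theta^*)^n.$$

### 3.2 Two-stage randomization and the minimum rule

Table 1 lists the two-stage rule of OHD (RAND2) and a monotone competitor (MIN). The latter is a weighted minimum combination of $P$ with a pure-noise *p*-value.

**Table 1.** The two rules, their CDFs and their tail exhaustion.

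| | RAND2 | MIN |
|---|---|---|
| $Q$ | $(P/c)\mathbf 1\{P<c\}+\tilde U\mathbf 1\{P\ge c\}$ | $\min\{P/c,\ \tilde U/(1-c+c\tilde U)\}$ |
| CDF | $G(ct)+t\{1-G(c)\}$ | $G(ct)+\{1-G(ct)\}\dfrac{(1-c)t}{1-ct}$ |
| $\beta_\Psi$ | $\beta_c+c-G(c)$ | $\beta_c$ |

By (2), both rules give valid *p*-values. Both satisfy (R2), and (R1) with $\kappa=1$. For $\theta<\theta^*$ the density (1) is non-decreasing and non-constant, so $G(c)<c$. Hence RAND2 exceeds $\beta_c$ at every such $\theta$.

### 3.3 Upper bounds for the false discovery rate

The following lemma is a coupling form of the dependency control inequality of Benjamini and Yekutieli (2001) and Blanchard and Roquain (2008).

**Lemma 3.1.** *Consider a PRDS configuration and $i\in I_0$. Let $\tau$ be a coordinatewise non-increasing function of $(P_j)_{j\ne i}$ with finitely many values in $(0,1]$. The pair $(P_i,\tau)$ can be realized together with a variable $X\in(0,c]$, independent of $P_i$, such that $c\tau\ge X$ on $\{P_i<X\}$ and $c\tau\le X$ on $\{P_i>X\}$. Consequently,*
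$$\mathbb E[\mathbf 1\{P_i\le c\tau\}/\tau]\le G_i(c).\tag{4}$$

*Proof.* For each $s$, the probability $\mathbb P(\tau>s\mid\mathbf T)$ is non-decreasing in $\mathbf T$. Also, $\tau$ does not involve $U_i$. By PRDS, the law of $\tau$ given $P_i=p$ is therefore stochastically non-increasing in $p$.

Let $\phi(p,\cdot)$ be its quantile function. If $\theta_i=0$, take $\phi$ constant in $p$. Realize $\tau$ as $\phi(P_i,U')$ with an independent uniform $U'$, and set
$$X=\sup\{p:p\le c\,\phi(p,U')\}.$$
The two inequalities follow because $\phi$ is non-increasing in $p$. The left side of (4) is then at most $\mathbb E\{cG_i(X)/X\}$, and (2) applies. ∎

The proof also works for $c=1$. By (3), the first stage of randomization therefore preserves FDR control under PRDS.

**Theorem 3.2** (Upper bounds).

*(a) For MIN and every PRDS configuration, $\mathrm{FDR}\le\pi_0\alpha$.*

*(b) For RAND2 and every PRDS configuration, $\mathrm{FDR}\le\alpha[1+c\log\{1/(c\alpha)\}]$, provided that $c\alpha\le1/e$.*

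*(c) For RAND2 and every configuration, $\mathrm{FDR}\le(\alpha/k)\sum_{i\in I_0}(1+cn_i)$.*

*Proof.* 1.) For MIN, condition on $(\tilde U_j)_{j\ne i}$. Then $\tau_i$ satisfies the assumptions of Lemma 3.1. After integrating over $\tilde U_i$, the $i$-th expectation in (3) becomes
$$\mathbb E\Big[\frac{\mathbf 1\{P_i\le c\tau_i\}}{\tau_i}+\frac{(1-c)\mathbf 1\{P_i>c\tau_i\}}{1-c\tau_i}\Big]\le\mathbb E\Big[\frac cXG_i(X)+\frac{1-c}{1-X}\{1-G_i(X)\}\Big].$$
Since $X\le c$, the last integrand is non-decreasing in $G_i(X)$. It equals one if $G_i(X)=X$. Now (2) proves (a).

2.) For RAND2, put $\gamma=k^{-1}\sum_{i\in I_0}G_i(c)\le c$. Write $V=V_1+V_2$, where $V_2$ counts the false rejections with $P_i\ge c$. Because $\tilde U_i$ is independent of $(P_i,\tau_i)$, the argument for (3) gives
$$\mathbb E\{V_2/(R\vee1)\}=\alpha(\pi_0-\gamma).$$

For $V_1$ we follow Su (2018). Fix $w\in(0,1)$ and let $a=\alpha/(kw)$. Apply to $(P_i)_{i\in I_0}$ the auxiliary step-up test with critical values $c\min(ar,1)$, $1\le r\le k_0$. If $V_1/(R\vee1)>w$, then $V_1\ge1$ and $\alpha R/k\le\min(aV_1,1)$. So the auxiliary test makes a rejection.

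Let $R_i'$ be its leave-one-out counts, and put $\tau_i'=\min(aR_i',1)$. Since $1/R_i'\le a/\tau_i'$, inequality (4) bounds its rejection probability:
$$\sum_{i\in I_0}\mathbb E\frac{\mathbf 1\{P_i\le c\tau_i'\}}{R_i'}\le a\sum_{i\in I_0}G_i(c)=\frac{\alpha\gamma}w.$$
Hence
$$\mathrm{FDR}\le\alpha(\pi_0-\gamma)+\int_0^1\min(1,\alpha\gamma/w)\,dw=\pi_0\alpha+\alpha\gamma\log\frac1{\alpha\gamma},$$
where the last term is zero if $\gamma=0$. The function $x\log(1/x)$ increases on $(0,1/e]$, which proves (b).

3.) Given $\mathbf T$, the variables $Q_i$ and $\tau_i$ are independent. So the $i$-th expectation in (3) is at most
$$\sum_{l=0}^{n_i}\ \sup_{0<t\le1}\frac{\mathbb P(Q_i\le t,\,T_i=l)}t.$$
The numerator is at most $t\,\mathbb P(P_i\ge c,T_i=l)+G_i(ct)$, and $G_i(ct)\le tG_i(c)$. The sum is therefore at most $1-G_i(c)+(n_i+1)G_i(c)\le1+cn_i$. This proves (c). ∎

## 4 LOWER BOUNDS IN THE BINOMIAL MODEL

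### 4.1 General construction

Fix $\alpha\in(0,1)$ and a rule satisfying (R1) and (R2). Put
$$\rho=\frac{c\alpha}{1-\alpha(\kappa-c)}\in(0,1).$$

The construction uses one latent state $Z$ and three kinds of hypotheses.

- *Carriers* are true nulls and form the large majority. In higher states their *p*-values reach smaller scales, where they are more concentrated.
- *Boosters* are false nulls. They bring the empirical CDF just above the BH line at scale $j$ in state $j$.
- *Switches* are true nulls which, because of the rule, yield fewer very small values of $Q$ when their counts increase.

In state $z$, the switches undo the boosters' crossings at the coarser scales $j<z$. The BH threshold then falls where the share of true nulls is high.

Fix an integer $L\ge1$ and $\delta\in(0,\rho)$. Suppose that the following objects are given for each large $\nu$. All limits refer to $\nu\to\infty$, and the index $\nu$ is mostly suppressed.

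**(A)** A carrier problem, with selected grid points $1=t_0>t_1>\dots>t_L>t_{L+1}=0$.

**(B)** A switch problem, with a grid point $\delta_\nu\to\delta$ and a function $\psi:(\delta_\nu,1]\to[-1,1]$. This function is non-increasing, is constant on cells, and has integral zero. For constants $\sigma,\bar t>0$ not depending on $\nu$,
$$\int_{\delta_\nu}^1\psi(p)K(t\mid p)\,dp\le-\sigma t\qquad(0<t\le\bar t).$$

**(C)** For $0\le j\le L$, a booster problem, a cell $(y_j,x_j]$ of it, and a parameter $\theta_j$ with $\mathbb P_{\theta_j}(P\le y_j)=\delta_\nu$. The odds ratio $\omega_j$ of $\theta_j$ to the boundary value of that problem tends to infinity. Moreover, $y_j/x_j\to0$ and $x_j/t_j\to0$.

**(D)** Numbers $u_j\in(0,y_j]$, $0\le j\le L$, with the following property. Writing
$$a_j(t)=\frac1t\int_{y_j}^{x_j}K(t\mid p)\,dp,$$
we have $t_{j+1}/u_j\to0$ and $\sup_{u_L\le t\le u_j}a_j(t)\to0$ for each $j<L$.

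**Lemma 4.1.** *Assume (A)–(D). Let $W_\nu$ be the supremum of the FDR over MTP₂ configurations made of copies of these problems. Then*
$$\liminf_{\nu\to\infty}W_\nu\ge\alpha\{\kappa+cL(1-\rho^{1/L})\}-\delta.$$

*Proof.* For $0\le j\le L$ put
$$\rho_j=\rho^{j/L},\qquad m_j=\kappa-c+c/\rho_j.$$
Then $m_j\le m_L=1/\alpha$. Let $Z$ take values in $\{0,\dots,L+1\}$, with $\mathbb P(Z\ge j)=\rho_j$ for $j\le L$ and $\mathbb P(Z=L+1)=\delta_\nu$. We call the states $z\le L$ *regular*.

1.) *The joint law.* The counts are independent given $Z$. For each kind of hypothesis we prescribe a conditional density of $P$ that is constant on cells. This amounts to prescribing the conditional law of $T$.

For a carrier, put
$$r_j=\frac{t_j-t_{j+1}}{\rho_j-t_{j+1}}.$$
Then $r_0=1$, and $r_j\to0$ for $j\ge1$. Start at the index $Z\wedge L$ and move downwards, stopping at index $j$ with probability $r_j$. If $Y$ is the final index, draw $P$ uniformly from $(t_{Y+1},t_Y]$.

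Since $Y\le Z$, we have $\mathbb P(Y=j)=r_j\{\rho_j-\mathbb P(Y>j)\}$. Downward induction gives $\mathbb P(Y=j)=t_j-t_{j+1}$. Thus $P$ is marginally uniform, and $T$ has its LFC law. In a regular state $z$, the density on $(t_{j+1},t_j]$ is
$$\frac{\mathbf 1\{j\le z\}}{\rho_j-t_{j+1}}\prod_{l=j+1}^z(1-r_l)=\frac{\mathbf 1\{j\le z\}}{\rho_j}+o(1).\tag{5}$$
The left side is $\mathbf 1\{j\le z\}$ times a function of $j$ times a function of $z$. State $L+1$ repeats state $L$, and $j$ is non-decreasing in $T$. So the conditional mass function of $T$ is TP₂.

For a switch, let $P$ be uniform on $(0,\delta_\nu]$ in state $L+1$. In a regular state $z$, give it the density
$$\frac{1+(z-\bar z)\psi(p)/L}{1-\delta_\nu}\quad\text{on }(\delta_\nu,1],\qquad\bar z=\mathbb E(Z\mid Z\le L).$$
Again $P$ is marginally uniform. Among regular states, TP₂ follows from the identity
$$(1+s\psi)(1+s'\psi')-(1+s\psi')(1+s'\psi)=(s'-s)(\psi'-\psi),$$
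because $\psi$ is non-decreasing in $T$. State $L+1$ preserves TP₂, since it is supported on strictly larger counts than the other states.

For a booster of type $j$, use the law of $P$ under $\theta_j$. Condition it on $P>y_j$ in regular states and on $P\le y_j$ in state $L+1$. By (C), the marginal law of $T$ is binomial with parameter $\theta_j$. The ordering of the supports again gives TP₂.

Any collection of these counts is therefore an MTP₂ configuration.

2.) *The conditional CDFs.* In a regular state $z$, let $tN_z(t)$ and $tS_z(t)$ be the CDFs of $Q$ for a carrier and for a switch. Define the windows
$$J_j=[u_j,\sqrt{x_jt_j}\,],\qquad0\le j\le L.$$
For large $\nu$ they lie in $(0,\bar t\,]$, and $J_{j+1}$ lies strictly to the left of $J_j$. From (D) and the bound $a_j(t)\le x_j/t$,
$$a_j(t)=o(1)\quad\text{uniformly on }[u_L,1]\setminus J_j.\tag{6}$$

Put $b_l(t)=t^{-1}\int_{t_{l+1}}^{t_l}K(t\mid p)\,dp$. By (R1), $\kappa\le\sum_lb_l(t)\le1$. By (5),
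$$N_z(t)=\sum_{l\le z}b_l(t)/\rho_l+o(1)$$
uniformly on $(0,1]$. On $J_j$ we have $\sum_{l>j}b_l(t)\le t_{j+1}/u_j=o(1)$, and (R2) gives $b_j(t)\ge c-o(1)$. Consequently, uniformly on $J_j$,
$$N_j(t)\ge m_j-o(1),\qquad N_z(t)=N_j(t)+o(1)\quad(z>j).\tag{7}$$
Condition (B) gives, on $J_j$,
$$S_z(t)\le S_j(t)-\sigma/L\qquad(z>j).\tag{8}$$

3.) *The group sizes.* Fix $\eta\in(0,1)$, and put
$$\zeta=\frac{\eta\sigma}{4L},\qquad\Lambda_z=(1-\eta)N_z+\eta S_z.$$
Let $h_j$ be the smallest $h\ge0$ such that
$$\sup_{t\in J_j}\{\Lambda_j(t)+h\,a_j(t)\}\ge1/\alpha+\zeta.\tag{9}$$
The supremum is continuous in $h$, since $0\le a_j\le1$. For large $\nu$ the point $x_j/c$ belongs to $J_j$, and $a_j(x_j/c)=c(1-y_j/x_j)\to c$. So $h_j$ exists and is bounded in $\nu$. If $h_j>0$, then (9) holds with equality at $h=h_j$.

In regular states, let $f_j$ be the density of $P$ on $(y_j,x_j]$ for a booster of type $j$. By (1), its density on $(x_j,1]$ is at most $f_j/\omega_j$. Hence $f_j(x_j+1/\omega_j)\ge1$, and $f_j\to\infty$.

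Use the proportion $h_j/f_j$ for boosters of type $j$, the proportion $\eta$ for switches, and the remaining proportion $1-\eta-o(1)$ for carriers. Let $F_z$ be the resulting mixture CDF of $Q$ in state $z$. Let $F_z^0$ be the part contributed by carriers and switches, which are the true nulls. By (R1), uniformly on $(0,1]$,
$$\frac{F_z^0(t)}t=\Lambda_z(t)+o(1),\qquad\frac{F_z(t)}t=\Lambda_z(t)+\sum_{j=0}^Lh_ja_j(t)+o(1).\tag{10}$$

4.) *The crossings.* Let $z$ be regular and $\nu$ large. By (9) and (10), there is $s_z\in J_z$ with $F_z(s_z)>s_z/\alpha$. We claim that, for all $t\in[u_z,1]$,
$$F_z(t)/t\ge1/\alpha-\zeta\quad\Longrightarrow\quad F_z^0(t)/t\ge(1-\eta)m_z-2\zeta.\tag{11}$$
There are three cases.

- If $t\in J_z$, the conclusion follows from (7) and (10).
- If $t\in J_j$ with $j<z$ and $h_j>0$, then (6)–(10) give $F_z(t)/t\le1/\alpha+\zeta-4\zeta+o(1)$. So the premise fails.
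- Otherwise, (6) shows that the sum in (10) is $o(1)$. The premise then gives $F_z^0(t)/t\ge1/\alpha-2\zeta\ge m_z-2\zeta$.

5.) *Many hypotheses.* Fix such a $\nu$, and let $k\to\infty$ with the above limiting proportions. Condition on $Z=z$. By the Glivenko–Cantelli theorem within each group, the empirical CDF $\hat F$ of the $Q_i$ and its null part $\hat F^0$ converge uniformly to $F_z$ and $F_z^0$, almost surely.

The threshold $\tau=\alpha R/k$ satisfies $\hat F(\tau)=\tau/\alpha$. Moreover, $\hat F(s_z)\ge s_z/\alpha$ implies $\tau\ge s_z$. So eventually $\tau\ge s_z>0$, and $F_z(\tau)/\tau\to1/\alpha$. Now (11) yields
$$\liminf_{k\to\infty}\frac VR=\liminf_{k\to\infty}\frac{\alpha\hat F^0(\tau)}\tau\ge\alpha\{(1-\eta)m_z-2\zeta\}.$$
Apply Fatou's lemma, let $\nu\to\infty$, and then let $\eta\downarrow0$. We obtain
$$\liminf_\nu W_\nu\ge\alpha\sum_{j<L}(\rho_j-\rho_{j+1})m_j+\alpha(\rho-\delta)m_L=\alpha\{\kappa+cL(1-\rho^{1/L})\}-\delta.\qquad∎$$

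### 4.2 Arbitrary randomization rules

Let $W_\Psi(\alpha;n,\theta^*)$ be the supremum of the FDR over MTP₂ configurations in which every problem equals $(n,\theta^*)$.

**Theorem 4.2** (The limit $\beta_c$ cannot be exceeded). *Let $\Psi$ satisfy (R1) and (R2). Suppose that*
$$\beta_\Psi(n_0,\theta_0^*,\theta_0)>\beta_c(n_0,\theta_0^*,\theta_0)$$
*for one problem $(n_0,\theta_0^*)$ and one $\theta_0<\theta_0^*$. Then, for all $\alpha\in(0,1)$ and $\theta^*\in(0,1)$,*
$$\liminf_{n\to\infty}W_\Psi(\alpha;n,\theta^*)\ge\alpha\Big\{\kappa+c\log\frac{1-\alpha(\kappa-c)}{c\alpha}\Big\}.$$

*Proof.* We verify (A)–(D) with $\nu=n$ and with every problem equal to $(n,\theta^*)$.

1.) *The switch.* Let $g$ be the density (1) belonging to $(n_0,\theta_0^*,\theta_0)$, and let $\Gamma$ be its maximum. On its leftmost cell $(0,q]$ it equals $\ell=(\theta_0/\theta_0^*)^{n_0}<1$. By assumption there is $s>0$ such that
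$$\int_0^1K(t\mid p)g(p)\,dp\ge(1-c+c\ell+2s)t$$
for all small $t$.

Fix $0<\delta<\min(q,\rho)$ with $1/(1-\delta)<1+s$. The largest cell length of $(n,\theta^*)$ tends to zero, so there are grid points $\delta_n\to\delta$. For large $n$, and for small $t$ with $ct\le\delta/2$, conditions (R1) and (R2) give
$$\int_{\delta_n}^1K\,(g-1)\,dp=\int_0^1K\,(g-1)\,dp+(1-\ell)\int_0^{\delta_n}K\,dp\ge2st.$$

On each cell of $(n,\theta^*)$, replace $g$ by its supremum over that cell, and call the result $g_n$. Then $g_n$ is non-decreasing, $g\le g_n\le\Gamma$, and $\int g_n\to1$. Its average $\bar g_n$ over $(\delta_n,1]$ is therefore eventually at most $1+s$. It follows that
$$\int_{\delta_n}^1K\,(g_n-\bar g_n)\,dp\ge st.$$
So (B) holds with $\psi=(\bar g_n-g_n)/\Gamma$ and $\sigma=s/\Gamma$.

2.) *A long geometric stretch of the grid.* Fix $M\ge2$. We show that, for large $n$, every quantity required to vanish in (C) and (D), including $1/\omega_j$, can be made at most $1/M$. Letting $M$ grow slowly with $n$ then gives (A), (C) and (D).

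Choose $\xi\in(\theta^*,1)$ whose odds ratio to $\theta^*$ is at least $2M$. Let $\mathcal L$ be the set of integers in $[\xi n,(1+\xi)n/2]$. The ratio
$$\frac{\mathbb P_{\theta^*}(T=l)}{\mathbb P_{\theta^*}(T=l+1)}=\frac{(l+1)(1-\theta^*)}{(n-l)\theta^*}$$
is at least $M$ for $l\ge\xi n$, and it is bounded on $\mathcal L$ uniformly in $n$. So there is a constant $C$, not depending on $n$, with
$$M\le q_l/q_{l+1}\le C\qquad(l\in\mathcal L).\tag{12}$$

3.) *Separating the scales.* An arbitrary rule may move mass from one cell to much smaller values. A counting argument finds cells for which this effect is negligible. For $l,l'\in\mathcal L$ put
$$A(l,l')=\frac1{q_{l'}}\int_{q_{l+1}}^{q_l}K(q_{l'}\mid p)\,dp.$$
Call $(l,l')$ *heavy* if $A(l,l')>1/(MC)$. By (R1), $\sum_lA(l,l')\le1$. So there are at most $MC|\mathcal L|$ heavy pairs.

Define $d_1=1$ and $d_{r+1}=(L+1)(d_r+2)$. The ranges $d_r\le l'-l<d_{r+1}$ are disjoint. For some $r\le\lceil4(L+1)MC\rceil$, the $r$-th range therefore contains at most $|\mathcal L|/\{4(L+1)\}$ heavy pairs. Put $d=d_r$ and $D=d_{r+1}$. Both are bounded in $n$. Call $l$ *spoiled* if it is the first entry of a heavy pair in this range.

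Consider the progressions $l_j=l_0+j(d+2)$, $0\le j\le L$, with $l_0-1$ and $l_0+D$ in $\mathcal L$. For large $n$ there are at least $|\mathcal L|/2$ of them. At most $|\mathcal L|/4$ contain a spoiled index. Choose one that does not, and set
$$x_j=q_{l_j},\qquad y_j=q_{l_j+1},\qquad u_j=q_{l_j+d},\qquad t_j=q_{l_j-1}\ \ (j\ge1).$$
By (12), the ratios $y_j/x_j$, $x_j/t_j$ and $t_{j+1}/u_j$ are at most $1/M$.

If $u_L\le t\le u_j$, then $t\in(q_{l'+1},q_{l'}]$ for some $l'\in\mathcal L$ with $d\le l'-l_j<D$. Since $l_j$ is not spoiled, and $K$ is non-decreasing in $t$,
$$a_j(t)\le C\,A(l_j,l')\le1/M.$$

4.) *The booster parameters.* Let the parameter of booster $j$ be the solution $\theta$ of $\mathbb P_\theta(T>l_j)=\delta_n$. Chebyshev's inequality shows that it equals $l_j/n+O(n^{-1/2})$, and so is at least $\xi-o(1)$. Hence $\omega_j\ge M$ for large $n$.

Lemma 4.1 now applies. Let $\delta\downarrow0$ and $L\to\infty$, and use $L(1-\rho^{1/L})\to\log(1/\rho)$. ∎

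Theorems 3.2(a) and 4.2 settle the question in the title. Among the rules satisfying (R1) and (R2) whose worst-case FDR under MTP₂ is $O(\alpha)$ as $\alpha\to0$, the largest possible tail exhaustion is exactly $\beta_c$. MIN attains it simultaneously for all problems and all null parameters, with no inflation at all.

**Corollary 4.3.** *Let $c\alpha\le1/e$. The supremum $W$ of the FDR of RAND2, over all MTP₂ configurations or over all PRDS configurations, satisfies*
$$\alpha+c\alpha\log\frac{1-\alpha+c\alpha}{c\alpha}\le W\le\alpha+c\alpha\log\frac1{c\alpha}.$$

*Proof.* Combine Table 1, Theorem 3.2(b), and Theorem 4.2 with $\kappa=1$. ∎

The two bounds differ by $c(1-c)\alpha^2+O(\alpha^3)$. The lower one holds for every rule that satisfies (R2), is exactly uniform at the LFC, and exceeds $\beta_c$ somewhere. Within that class, RAND2 thus has the smallest worst-case FDR, up to $O(\alpha^2)$.

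### 4.3 Sample size versus false discovery rate

For small samples, the discreteness of the data limits the number of available scales. Let $W_n^+(\alpha)$ be the supremum of the FDR of RAND2 over MTP₂ configurations with $n_i\le n$ for all $i\in I_0$. Let $W_n(\alpha)$ be the same supremum under arbitrary dependence. As in Section 5 of OHD, the problems may differ between hypotheses.

**Theorem 4.4.** *For $n\ge2$, $\alpha\in(0,1)$ and $\rho=c\alpha/(1-\alpha+c\alpha)$,*
$$\alpha\{1+cn(1-\rho^{1/n})\}\le W_n^+(\alpha)\le W_n(\alpha)\le\alpha(1+cn).$$
*In particular, both $W_n^+(\alpha)/\alpha$ and $W_n(\alpha)/\alpha$ tend to $1+cn$ as $\alpha\downarrow0$.*

*Proof.* The upper bound is Theorem 3.2(c). For the lower bound we apply Lemma 4.1 with $\kappa=1$, $L=n$ and $\delta_\nu=\delta$, along a sequence $\varepsilon\downarrow0$. Here $K(t\mid p)=\mathbf 1\{p\le ct\}$ for $p<c$, and $K(t\mid p)=t$ for $p\ge c$.

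1.) The carrier problem is $(n,\varepsilon)$, with $t_j=q_j\sim\binom nj\varepsilon^j$.

2.) The switch problem is $(2,\sqrt\delta)$. Its interior grid points are $\delta$ and $b=2\sqrt\delta-\delta$. Take $\delta<\rho$ so small that $b<\min(c,1/2)$. Put $\psi=1$ on $(\delta,b]$ and $\psi=-(b-\delta)/(1-b)$ on $(b,1]$. Then (B) holds with $\bar t=\delta$ and $\sigma=(1-c)(b-\delta)/(1-b)$.

3.) For $0\le j\le n$, choose $e_j$ with $j/(j+1)<e_j<(j+1)/(j+2)$. Booster $j$ uses the problem $(j+2,\varepsilon^{e_j})$, the cell on which $T=j+1$, and the parameter $\theta_j=\delta^{1/(j+2)}$. Then
$$x_j\sim(j+2)\varepsilon^{(j+1)e_j},\qquad y_j=\varepsilon^{(j+2)e_j},$$
and (C) follows. Put $u_j=y_j$, so that $t_{j+1}/u_j\to0$. Once $x_j<c$, we have $a_j(t)=0$ for $t\le u_j$. This gives (D).

Finally, let $\delta\downarrow0$. ∎

At small levels, positive dependence thus gives RAND2 no worst-case protection beyond what holds under arbitrary dependence. Table 2 evaluates the bounds at the tuning constant used by OHD.

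**Table 2.** Bounds on $W_n^+(0.05)$ for $c=1/2$, from Theorems 3.2 and 4.4, rounded outwards.

| $n$ | 2 | 3 | 10 | 50 | unrestricted |
|---|---|---|---|---|---|
| Lower bound | 0.0919 | 0.1028 | 0.1266 | 0.1383 | 0.1415 |
| Upper bound | 0.1000 | 0.1250 | 0.1423 | 0.1423 | 0.1423 |

## 5 PLUGGING IN THE ESTIMATED NUMBER OF TRUE NULL HYPOTHESES

OHD motivate their *p*-values by the Bonferroni plug-in test of Finner and Gontscharuk (2009). For $\lambda\in(0,1)$, it rejects $H_i$ if $Q_i\le\alpha/\hat k_0$. We take the Schweder–Spjøtvoll estimator with the customary correction that keeps it positive:
$$\hat k_0=\frac{1+\#\{i:Q_i>\lambda\}}{1-\lambda}.$$
Plug-in tests are known to be sensitive to dependence. The next result identifies the size of the effect on the family-wise error rate, $\mathrm{FWER}=\mathbb P(V>0)$.

**Proposition 5.1.** *For every rule satisfying (R2) and every $\alpha\in(0,1)$, the supremum of the FWER over MTP₂ configurations is at least $c\lambda$. For RAND2, under arbitrary dependence,*
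$$\mathrm{FWER}\le\alpha+c(\sqrt\lambda+\sqrt\alpha)^2.$$
*Hence the worst-case FWER of RAND2 tends to $c\lambda$ as $\alpha\downarrow0$, in both classes.*

*Proof.* 1.) Take $n_i=1$, $\theta_i=\theta_i^*=c\lambda$ and $T_1=\dots=T_k$. This configuration is MTP₂. With probability $c\lambda$ all counts equal one. Then $Q_i\le\lambda U_i$ for every $i$, so $\hat k_0=1/(1-\lambda)$. Since $\min_iU_i\to0$ as $k\to\infty$, the lower bound follows.

2.) For the upper bound we may assume $k_0\ge1$. We use the fact that $B\sim Bin(N,1-\lambda)$ satisfies
$$\mathbb E\{(1-\lambda)/(1+B)\}\le1/(N+1).\tag{13}$$
Condition on $P_1,\dots,P_k$, and suppose that $N\ge1$ true nulls have $P_i\ge c$. Applying (13) to the other $N-1$ of them shows that each is rejected with probability at most $\alpha/N$. These hypotheses contribute at most $\alpha$ to the FWER.

Let $A=\#\{i\in I_0:P_i\le c\lambda\}$, and fix $\varepsilon\in(0,1)$. By Markov's inequality,
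$$\mathbb P\{A\ge(1-\varepsilon)k_0\}\le c\lambda/(1-\varepsilon).$$
Outside this event, and given the $P_i$, the number of $Q_i$ above $\lambda$ is stochastically at least $B\sim Bin(\lceil\varepsilon k_0\rceil,1-\lambda)$. We take $B$ independent of the $P_i$. The remaining probability of a false rejection with $P_i<c$ is then at most
$$\mathbb P\Big\{\min_{i\in I_0}P_i\le\frac{c\alpha(1-\lambda)}{1+B}\Big\}\le\frac{c\alpha}\varepsilon,$$
by the union bound and (13). Choose $\varepsilon=\sqrt\alpha/(\sqrt\alpha+\sqrt\lambda)$. ∎

## 6 DISCUSSION

The two stages of randomization behave very differently under positive dependence. Removing discreteness costs the BH test nothing in validity. Within the class (R1)–(R2), removing the conservativeness of a composite null is possible up to the tail exhaustion $\beta_c$. Any excess, however small, produces the full logarithmic lower bound, because the size of the excess does not appear in Theorem 4.2. None of this contradicts OHD, whose validity theorem concerns marginal distributions.

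The bounds also calibrate the method. For $c=1/2$, running BH with RAND2 at nominal level $0.0144$ keeps the FDR below $0.05$ for every PRDS configuration, while the level $0.0145$ does not. Alternatively, MIN needs no correction, at the price of remaining conservative deep inside the null.

Our lower bounds are worst-case statements. They use very many hypotheses and finely tuned proportions, and they do not describe typical data. Theorem 4.2 concerns fixed transformations of the UMP *p*-value, so it does not cover the single-stage rule of OHD, which depends on the grid. We have not closed the $O(\alpha^2)$ gap in Corollary 4.3. It also remains open whether unbounded inflation occurs in narrower models, such as Gaussian copulas with non-negative correlations.

## REFERENCES

Barber, R. F. and Samworth, R. J. (2025). False discovery rate control with compound p-values. arXiv:2507.21465.

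Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57, 289–300.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29, 1165–1188.

Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. *Electron. J. Stat.* 2, 963–992.

Dickhaus, T. (2013). Randomized p-values for multiple testing of composite null hypotheses. *J. Statist. Plann. Inference* 143, 1968–1979.

Dobriban, E. (2026). The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

Ellis, J. L., Pecanka, J. and Goeman, J. J. (2020). Gaining power in multiple testing of interval hypotheses via conditionalization. *Biostatistics* 21, e65–e79.

Finner, H. and Gontscharuk, V. (2009). Controlling the familywise error rate with plug-in estimator for the proportion of true null hypotheses. *J. R. Stat. Soc. B* 71, 1031–1048.

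Genovese, C. and Wasserman, L. (2002). Operating characteristics and extensions of the false discovery rate procedure. *J. R. Stat. Soc. B* 64, 499–517.

Hill, T. P. and Kertz, R. P. (1983). Stop rule inequalities for uniformly bounded sequences of random variables. *Trans. Amer. Math. Soc.* 278, 197–207.

Hoang, A.-T. and Dickhaus, T. (2022). On the usage of randomized p-values in the Schweder–Spjøtvoll estimator. *Ann. Inst. Statist. Math.* 74, 289–319.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. *J. Multivariate Anal.* 10, 467–498.

Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.

Ochieng, D. (2024). Multiple testing of interval composite null hypotheses using randomized p-values. arXiv:2401.01713.

Ochieng, D., Hoang, A.-T. and Dickhaus, T. (2022). Multiple testing of composite null hypotheses for discrete data using randomized p-values. arXiv:2208.06342.

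Schweder, T. and Spjøtvoll, E. (1982). Plots of P-values to evaluate many tests simultaneously. *Biometrika* 69, 493–502.

Su, W. J. (2018). The FDR-linking theorem. arXiv:1812.08965.
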